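# Covariance Calibration without a Minimum Signal Condition: The Exact Power Envelope and a Sharp Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract:* Weighting estimating equations by a learned covariance function raises the local power of Wald tests when every nonzero coefficient is large enough to be selected. We ask how much of this gain a test can keep if it must also hold its level when up to $s$ nuisance coefficients are arbitrarily small. For multivariate responses, a general link and polynomially many covariates, we determine the exact power envelope at the critical sparsity $s\asymp\sqrt n/\log n$. Suppose the link is linear and the nuisance covariates are known only to be uncorrelated with the covariates of interest. Then the optimal working covariance is the true covariance plus a multiple of the identity. This multiple becomes infinite at an explicit finite sparsity constant. Beyond that point no valid test improves on working independence, although root-$n$ inference remains possible up to $s=o(n/\log p)$.

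## 1 Introduction

In fixed dimension, the working covariance of a generalized estimating equation affects its efficiency but not its validity (Liang and Zeger, 1986). Zhou and Zhang (2026) take this principle to high dimensions. They learn a covariate-dependent covariance by cross-fitting, insert it into partially penalized estimating equations, and obtain a Wald test with oracle local power. As in Shi et al. (2019), the argument requires the support to be selected correctly. A minimum signal condition enters in Step 2 of the proof of their Proposition 1. Tests that rely on such a condition need not hold their level uniformly (Leeb and Pötscher, 2005). We ask how much of the power improvement survives without it.

Consider i.i.d. copies of $(Y,X)$ with $Y\in\mathbb R^l$. The rows of $X$ form two blocks, $U\in\mathbb R^{b\times l}$ and $Z\in\mathbb R^{p\times l}$. The block $U$ has fixed size and contains the tested covariates and those that drive the covariance. We assume

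$$
\mathbb E(Y\mid X)=g(U^\top\theta+Z^\top\gamma),\qquad \|\gamma\|_0\le s, \tag{1.1}
$$

where the known link $g$ acts coordinatewise. For an $r\times b$ matrix $C$ of full row rank, the hypothesis is

$$
H_0:\ C\theta=t. \tag{1.2}
$$

No lower bound is placed on the nonzero entries of $\gamma$.

For homoscedastic linear regression with unknown design, Cai and Guo (2017) show that confidence intervals must have length of order $n^{-1/2}+s\log p/n$, even at very sparse parameters. The second term can disappear when the design is known; see also Javanmard and Montanari (2018). Bradic et al. (2022) and Xie and Huang (2026) obtain separation rates for dense coefficients and for general linear functionals. These results determine rates, so they cannot detect the gain from calibration, which is a constant factor. Efficiency bounds with exact constants, such as those of Janková and van de Geer (2018), concern regimes in which the second term is negligible.

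The closest work in spirit is Young and Shah (2024); see also Robins and Ritov (1997). Young and Shah show that efficient weights in semiparametric regression introduce a nuisance function that cannot be estimated well under the assumptions made for the unweighted estimator. They then optimize over the influence functions that avoid it. Our bound applies to all tests, and it describes the whole transition from the oracle bound to the restricted one.

An example shows the form of the answer. Take a linear model with two measurements, unit error variances and error correlation $\rho$. Let the tested covariate be an independent random sign at each measurement. Suppose the covariate law is known at each measurement, but not jointly across the two. If $p=n^\kappa$ with $1<\kappa\le2$, the largest noncentrality that a valid test can attain at drift $h/\sqrt n$ is

$$
2h^2+2\left(\frac{|\rho h|}{\sqrt{1-\rho^2}}-\frac{s\log(p/n)}{4\sqrt n}\right)_+^2 . \tag{1.3}
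$$

At $s=0$ this is the oracle value $2h^2/(1-\rho^2)$. It falls to the working independence value $2h^2$ at a finite multiple of $\sqrt n/\log n$ and stays there.

Several ingredients come from earlier work. Hiding a bias in the product of two sparse vectors is the device used by Cai and Guo (2017). The constant is governed by the detection boundary of Ingster (1997) and Donoho and Jin (2004), which Ingster et al. (2010) extended to regression. Once the set of possible biases is known, the optimal test follows from convex duality, as in Donoho (1994) and Armstrong and Kolesár (2021). In those two papers the set is specified by the analyst. Our main task is to derive it exactly from sparsity, and to certify it from data under arbitrary sub-Gaussian designs.

## 2 Model setup

### 2.1 Estimating equations and reference alternatives

Fix a law $F$ for $U$, a covariance function $\Sigma=\Sigma(U)$, and $\theta_0$ with $C\theta_0=t$. Put

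$$
\eta=U^\top\theta_0,\qquad e=Y-g(\eta),\qquad D=\operatorname{diag}\{\dot g(\eta)\},\qquad \ddot g_0=\ddot g(\eta),\qquad \iota=\mathbb E\operatorname{tr}(D\Sigma^{-1}D).
$$

For functions of $U$ in $L^2=L^2(F;\mathbb R^l)$, write $\langle a,f\rangle=\mathbb E[a^\top f]$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_*^2=\mathbb E[f^\top\Sigma^{-1}f]$. Sample means are denoted by $\mathbb P_n$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

We evaluate power at alternatives for which selection poses no difficulty. Under $Q_{n,h}$, the block $U$ has law $F$, the block $Z$ is independent of $U$ with i.i.d. $N(0,1)$ entries, and

$$
Y\mid X\sim N\big(g\{U^\top(\theta_0+h/\sqrt n)\},\ \Sigma\big).
$$

Write $Q_0$ for the case $h=0$. Let $Q_n[\zeta]$ be the same law with conditional mean $g(\eta)+\zeta(U)/\sqrt n$.

The oracle estimating equations know that $\gamma=0$ and use the weight $\Sigma^{-1}$. Their Wald statistic has noncentrality

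$$
d_0^2(h)=(Ch)^\top(C\mathbf V^{-1}C^\top)^{-1}Ch,\qquad \mathbf V=\mathbb E[UD\Sigma^{-1}DU^\top].
$$

This is the benchmark in Theorem 3 of Zhou and Zhang (2026).

### 2.2 The null class

Knowledge about the design is described by a closed subspace $\mathcal H\subseteq L^2$ and the condition

$$
\mathbb E[Z\,a(U)]=0\quad\text{for all }a\in\mathcal H. \tag{2.1}
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal H^\perp$. Two choices are of particular interest.

- $\mathcal H_{\rm lin}=\{U^\top x:x\in\mathbb R^b\}$ expresses $\mathbb E[ZU^\top]=0$.
- $\mathcal H_{\rm own}$ consists of the functions whose $k$th entry depends only on the $k$th column of $U$. It expresses mean independence within each measurement. The ellipticity and orthogonality conditions (A4)–(A5) of Zhou and Zhang, taken in exact form, imply this condition.

Let $\mathcal M_n(s)$ be the set of laws with $U\sim F$ that satisfy (1.1), (2.1) and the regularity bounds (A5) of Appendix A. Their error law and covariance function are otherwise arbitrary. Let $\mathcal P_n(s)$ be the subset satisfying (1.2). A sequence of tests $\phi_n$ is *valid* if

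$$
\limsup_n\sup_{P\in\mathcal P_n(s)}\mathbb E_P\phi_n\le\alpha .
$$

Suppose that $\log p/\log n\to\kappa>1$, and define

$$
\nu=\begin{cases}\kappa-1,&1<\kappa\le2,\\(\sqrt{2\kappa}-1)^2,&\kappa>2,\end{cases}
\qquad\qquad \tau=\lim_n\frac{\nu\,s\log n}{2\sqrt n}. \tag{2.2}
$$

Here $\sqrt{\nu\log n}$ is the detection boundary for $n^{1/2+o(1)}$ signals among $p$ standard normal coordinates. Unless stated otherwise, $0<\tau<\infty$. The central object is the ellipsoid

$$
\mathcal K_\tau=\{(m,v)\in\mathcal H^\perp\times\mathbb R:\ \|m\|^2+\iota v^2\le2\tau v\}. \tag{2.3}
$$

**Proposition 1.** *Assume (A1)–(A5). Let $Cu=0$, and let $(m,v)$ satisfy (2.3) strictly, with $m$ bounded. Put*

$$
\zeta=DU^\top u+Dm+\tfrac12v\,\ddot g_0. \tag{2.4}
$$

*For large $n$ there are laws $P_S\in\mathcal P_n(s)$, indexed by the subsets $S\subset[p]$ of size $s$, such that the average of the $P_S^n$ is within $o(1)$ of $Q_n[\zeta]^n$ in total variation.*

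*Under each $P_S$ the errors are Gaussian with covariance $\Sigma-vD^2/\sqrt n$. If $\mathcal H\supseteq\mathcal H_{\rm own}$, each column of $X$ has exactly the same law as under $Q_0$.*

**Remark 1.** The term $Dm$ is an omitted variable bias, and $v\ddot g_0/2$ comes from the curvature of the link. The null covariance is within $O(n^{-1/2})$ of $\Sigma$, so more accurate covariance learning does not remove either term.

Consider any test that is equivalent under $Q_0$ to the oracle Wald test. By Le Cam's third lemma, its statistic under $Q_n[\zeta]$ has noncentrality $d_0^2(x)$, where $x=\mathbf V^{-1}\mathbb E[UD\Sigma^{-1}\zeta]$. Its asymptotic size therefore exceeds $\alpha$ whenever $Cx\ne0$ for one such $\zeta$.

## 3 A test with a certified bias bound

For an instrument $a\in L^2$, put $w=\Pi(Da)$ and $c_a=\langle a,\ddot g_0\rangle/(2\sqrt\iota)$. Completing the square in (2.3) gives

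$$
B_\tau(a):=\sup_{(m,v)\in\mathcal K_\tau}\langle a,Dm+\tfrac12v\ddot g_0\rangle=\frac{\tau}{\sqrt\iota}\Big\{\sqrt{\|w\|^2+c_a^2}+c_a\Big\}. \tag{3.1}
$$

We show that a null law producing a larger bias can be recognized from the data. Throughout, $\ell_n=(\log n)^{2/3}$, and $|\cdot|_\infty$ is the largest absolute entry.

### 3.1 Detection under moment conditions

Null designs need not be Gaussian or have independent coordinates. We therefore need a test that reaches the detection boundary without these properties.

**Lemma 1.** *Assume (A4) and fix $\nu'>\nu$. Let $W_1,\dots,W_n\in\mathbb R^p$ be i.i.d., with $\|x^\top W\|_{\psi_1}=O(1)$ uniformly over unit vectors $x$. Put $\mu=\sqrt n\,\mathbb EW$, and suppose that*

$$
|\mu|_\infty\le2\ell_n,\qquad |\mathbb E[WW^\top]-I|_\infty\le2\ell_n/\sqrt n .
$$

*The event $\mathcal A$ in (C.4) or (C.5), which depends only on the $W_i$, $\kappa$ and $\nu'$, has the following properties.*

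*(i) If $\mu=0$, then $P(\mathcal A)\to1$.*

*(ii) If $|\mu_j|>\sqrt{\nu'\log n}$ for at least $\sqrt n/\log^2n$ indices, then $P(\mathcal A)\to0$.*

### 3.2 The test

**Algorithm 1.** The inputs are $\nu'>\nu$, an integer $k_0\ge1$, and a bounded instrument $a$ satisfying

$$
\mathbb E[a^\top\Sigma a]=1,\qquad \langle a,DU^\top u\rangle=0\ \text{ whenever }Cu=0. \tag{3.2}
$$

1. For $\vartheta=j\pi/(2k_0)$, $j=1,\dots,4k_0$, form
$$
W^\vartheta=Z\big\{\cos\vartheta\;w/\|w\|+\sin\vartheta\;D\Sigma^{-1}e/\sqrt\iota\big\}.
$$
If $w=0$, use only $\vartheta=\pi/2$ and omit the first term.

2. *Moment checks.* Check that every entry of the sample mean of each of
$$
Xe,\quad (a^\top e)^2,\quad W^\vartheta,\quad W^\vartheta W^{\vartheta\top},\quad XMX^\top
$$
is within $\ell_n/\sqrt n$ of its expectation under $Q_0$. Here $M$ ranges over $D$, $D\Sigma^{-1}D$ and $\operatorname{diag}(a\circ\ddot g_0)$, and $\circ$ is the entrywise product.

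3. *Detection checks.* Check that $\mathcal A$ holds for every $W^\vartheta$.

4. Put $\tau'=\tau\nu'/\{\nu\cos^2(\pi/(4k_0))\}$. Reject if all checks pass and
$$
\sqrt n\,\mathbb P_n[a^\top e]>z_\alpha+B_{\tau'}(a).
$$

**Proposition 2.** *Under (A1)–(A5), Algorithm 1 is valid. Its power at $Q_{n,h}$ converges to*

$$
\Phi\{\langle a,DU^\top h\rangle-B_{\tau'}(a)-z_\alpha\}.
$$

The algorithm uses $O(np^2)$ operations. It is tailored to the reference quantities $(F,\Sigma,\theta_0)$, as is usual for tests that trace a power envelope. Its level is guaranteed whatever the true covariance and the true $\theta$ are. We make no claim about its power away from the reference alternatives.

## 4 Power envelope and Wald test

Let $\mathcal Z_\tau$ be the set of functions (2.4) with $Cu=0$ and $(m,v)\in\mathcal K_\tau$, and define

$$
d_\tau(h)=\min_{\zeta\in\mathcal Z_\tau}\|DU^\top h-\zeta\|_* . \tag{4.1}
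$$

At $\tau=0$ this agrees with $d_0(h)$. If $\zeta_\tau$ is the minimizer, we call $a_\tau=\Sigma^{-1}(DU^\top h-\zeta_\tau)$ the *optimal instrument*.

**Theorem 1 (Power envelope).** *Assume (A1)–(A5), $0<\tau<\infty$ and $Ch\neq0$. Every valid sequence of tests satisfies*

$$
\limsup_n\mathbb E_{Q_{n,h}}\phi_n\le\Phi\{d_\tau(h)-z_\alpha\}.
$$

*There are valid sequences whose limiting power is arbitrarily close to this bound. Moreover, $d_\tau(h)=d_0(h)$ if and only if $Da_0\in\mathcal H$ and $\langle a_0,\ddot g_0\rangle\le0$.*

The last condition shows that a curved link can cost power even when $\mathcal H=L^2$. In that case the laws in Proposition 1 have $Z$ independent of $U$.

### 4.1 The optimal working covariance and the threshold

Let $g$ be the identity and $\mathcal H\supseteq\mathcal H_{\rm lin}$. Then $\iota=\mathbb E\operatorname{tr}\Sigma^{-1}$, and (4.1) becomes

$$
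d_\tau(h)=\min\big\{\|U^\top(h-u)-m\|_*:\ Cu=0,\ m\in\mathcal H^\perp,\ \|m\|\le\tau/\sqrt\iota\big\}. \tag{4.2}
$$

Let $d_\infty(h)$ and $m_\infty$ be the value and the minimizing $m$ when the norm constraint is removed. Put

$$
\tau^*(h)=\sqrt\iota\,\|m_\infty\|.
$$

**Theorem 2 (Sharp threshold).** *Under these conditions and those of Theorem 1, the following hold.*

*(i) We have $d_\tau(h)>d_\infty(h)$ for $\tau<\tau^*(h)$, and $d_\tau(h)=d_\infty(h)$ for $\tau\ge\tau^*(h)$.*

*(ii) For $0<\tau<\tau^*(h)$, there are $\lambda\in(0,\infty)$ and $f\in\mathcal H$ with*

$$
a_\tau=(\Sigma+\lambda I)^{-1}f,\qquad \lambda\|\Pi a_\tau\|=\tau/\sqrt\iota .
$$

*Moreover, $\lambda\to\infty$ as $\tau\uparrow\tau^*(h)$.*

*(iii) Let $\mathcal H=\mathcal H_{\rm lin}$. Then $a_\tau^\top e$ in (ii) is the influence function of a contrast of $C\theta$ in the estimating equations with working covariance $\Sigma+\lambda I$. Put $\mathbf V_1=\mathbb E[UU^\top]$, $\mathbf V_2=\mathbb E[U\Sigma U^\top]$ and $\Omega=\mathbf V_1^{-1}\mathbf V_2\mathbf V_1^{-1}$. Then*

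$$
d_\infty^2(h)=(Ch)^\top(C\Omega C^\top)^{-1}Ch,\qquad
\tau^*(h)=\sqrt\iota\,\big\|\Pi\{\Sigma U^\top\mathbf V_1^{-1}C^\top(C\Omega C^\top)^{-1}Ch\}\big\| .
$$

In (iii), $d_\infty^2$ is the noncentrality of the sandwich Wald test under working independence. Calibration can therefore improve power at $h$ exactly when $\tau<\tau^*(h)$.

**Remark 2.** To obtain (1.3), take $b=1$, $l=2$ and $\mathcal H=\mathcal H_{\rm own}$. Write $\mathsf u=(U_1,U_2)^\top$ and $\mathsf u'=(U_2,U_1)^\top\in\mathcal H^\perp$, and note that $\iota=2/(1-\rho^2)$. For $m=x\mathsf u'$,

$$
\|h\mathsf u-m\|_*^2=2h^2+\frac{2(x+\rho h)^2}{1-\rho^2},\qquad
\Pi\Sigma^{-1}(h\mathsf u-m)=-\frac{x+\rho h}{1-\rho^2}\,\mathsf u'.
$$

The constraint in (4.2) reads $|x|\le\tau\sqrt{1-\rho^2}/2$. The feasible $x$ closest to $-\rho h$ satisfies the first-order conditions over all of $\mathcal H^\perp$, which gives (1.3). By Proposition 1, knowing the law of each column of $X$ does not raise this bound.

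### 4.2 Test statistic beyond the threshold

Beyond the threshold, a standard construction attains the envelope without knowledge of $F$, $\Sigma$, $\theta_0$ or $s$. It combines cross-fitting (Chernozhukov et al., 2018) with a quadratic inference function (Qu et al., 2000).

Let $g$ be the identity. Suppose $\mathcal H\supseteq\mathcal H_{\rm lin}$ has a finite bounded basis, given by the rows of $A=A(U)$. Split the sample in halves. Let $\check\beta_{-i}=(\check\theta_{-i},\check\gamma_{-i})$ be a pilot estimator computed from the half not containing $i$, and assume that it is $\ell_2$-consistent uniformly over $\mathcal M_n(s)$. The unweighted Lasso qualifies when $s\log p=o(n)$ (Bickel et al., 2009; Rudelson and Zhou, 2013).

With $\check R_i=Y_i-X_i^\top\check\beta_{-i}$, put

$$
\hat{\mathbf J}=\mathbb P_n[AU^\top],\qquad \hat{\mathbf V}=\mathbb P_n[A\check R\check R^\top A^\top],\qquad \hat\Omega=(\hat{\mathbf J}^\top\hat{\mathbf V}^{-1}\hat{\mathbf J})^{-1},
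$$

$$
\hat\theta=\hat\Omega\hat{\mathbf J}^\top\hat{\mathbf V}^{-1}\frac1n\sum_iA_i(Y_i-Z_i^\top\check\gamma_{-i}),\qquad
\mathcal W_n=n(C\hat\theta-t)^\top(C\hat\Omega C^\top)^{-1}(C\hat\theta-t).
$$

For $\mathcal H=\mathcal H_{\rm lin}$, this is the working independence test.

**Theorem 3.** *Assume (A1)–(A5) and the conditions of this subsection, with no restriction on $\tau$. Let $Ch\ne0$.*

*(i) $\mathcal W_n$ converges to $\chi_r^2$ uniformly over $\mathcal P_n(s)$.*

*(ii) Along any sequence in $\mathcal M_n(s)$ with $\operatorname{Cov}(Y\mid X)=\Sigma(U)$ and $C\theta=t+Ch/\sqrt n$, it converges to $\chi^2_r(d_\infty^2(h))$. The one-sided test of the contrast with coefficients $(C\hat\Omega C^\top)^{-1}Ch$ is valid and has limiting power $\Phi\{d_\infty(h)-z_\alpha\}$.*

*(iii) If $\liminf\nu s\log n/(2\sqrt n)\ge\tau^*(h)$, no valid test has greater limiting power at $Q_{n,h}$.*

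# Appendix

## A Assumptions

**(A1)** The link satisfies $\dot g>0$, and its first three derivatives are bounded.

**(A2)** The dimensions $b$ and $l$ are fixed. The law $F$ has bounded support and $\mathbb E[UU^\top]\succ0$. The eigenvalues of $\Sigma(U)$ are bounded away from zero and infinity.

**(A3)** The projection $\Pi$ maps bounded functions to bounded functions. This holds for $\mathcal H_{\rm lin}$, $\mathcal H_{\rm own}$, $\{0\}$ and $L^2$.

**(A4)** $\log p/\log n\to\kappa\in(1,\infty)$.

**(A5)** Write $\beta=(\theta,\gamma)$ and $R=Y-\mathbb E(Y\mid X)$, and let $X_k$ be the $k$th column of $X$. Laws in $\mathcal M_n(s)$ satisfy, for all $k$ and all unit vectors $x$,

$$
\|\beta\|_2,\ \|x^\top X_k\|_{\psi_2},\ \|R_k\|_{\psi_2}\le K,\qquad \mathbb E[XX^\top]\succeq I/K,\qquad \operatorname{Cov}(Y\mid X)\succeq I/K .
$$

Here $K$ is any fixed constant that is sufficiently large in terms of $F$, $\Sigma$ and $\theta_0$.

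## B Useful facts

**(F1)** Consider polynomially many variables, each a sum of boundedly many products of at most four variables with bounded sub-Gaussian norms. The largest deviation of their sample means from their expectations is $O_P(\sqrt{\log n/n})$. This follows by truncation at $\log^3n$, Bernstein's inequality and a union bound.

**(F2)** Consider i.i.d. centered vectors in $\mathbb R^p$ whose coordinates have bounded $\psi_1$ norms and variances bounded below. Their normalized sum and its Gaussian analogue give probabilities to rectangles that differ by $O\{(\log^7(pn)/n)^{1/6}\}$, uniformly over rectangles (Chernozhukov et al., 2017, Proposition 2.1).

In the setting of Lemma 1, put $\bar W=\sqrt n\,\mathbb P_nW$. Variances are $1+o(1)$ and correlations are $o(1)$. For deterministic signs $\varsigma_j$ and sets $J$ of size $n^{x+o(1)}$, $x>0$, a union bound and Slepian's inequality therefore give

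$$
\max_{j\in J}\varsigma_j(\bar W_j-\mu_j)=\{\sqrt{2x}+o_P(1)\}\sqrt{\log n}. \tag{B.1}
$$

The probability bounds are uniform in the signs and over sets of a given size.

**(F3)** Let $T_\rho$ be the Gaussian noise operator with correlation $\rho\in[0,1]$. For $f$ with Gaussian mean zero,

$$
\|T_\rho f\|_2\le\rho\|f\|_2,\qquad \|T_\rho f\|_4\le\sqrt3\rho\|f\|_4 .
$$

For $\sqrt3\rho\le1$, the second bound follows from the hypercontractive inequality $\|T_\rho f\|_4\le\|T_{\sqrt3\rho}f\|_2$ (Nelson, 1973). Otherwise it follows from contraction.

**(F4)** If $\Gamma\succeq0$, Schur's inequality gives $\|\Gamma^{\circ k}\|_{\rm op}\le\|\Gamma\|_{\rm op}(\max_j\Gamma_{jj})^{k-1}$ for the entrywise powers of $\Gamma$.

## C Proofs

### C.1 Proof of Proposition 1

**Step 1: the null laws.** Note that $v>0$. By truncating and rescaling the identity, choose a bounded odd function $\varphi$ such that, for $\xi_0\sim N(0,1)$,

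$$
\mathbb E[\xi_0\varphi(\xi_0)]=1,\qquad I_0:=\iota v+\|m\|^2\,\mathbb E\varphi^2(\xi_0)/v<2\tau .
$$

Put $\epsilon=n^{-1/4}$ and $\xi=\xi_S=s^{-1/2}\sum_{j\in S}Z_j\in\mathbb R^l$, where $Z_j^\top$ is the $j$th row of $Z$.

Under $P_S$, let $X$ have density $1+\epsilon v^{-1/2}m(U)^\top\varphi(\xi)$ relative to its law under $Q_0$, and let

$$
Y\mid X\sim N\big(g(\eta+\epsilon^2U^\top u+\epsilon\sqrt v\,\xi),\ \Sigma-\epsilon^2vD^2\big).
$$

Then (1.1) and (1.2) hold with $\theta=\theta_0+u/\sqrt n$ and $\gamma=\epsilon\sqrt{v/s}\,\mathbf 1_S$. Since $\varphi$ is odd, $U\sim F$. We have $\mathbb E(Z_j\mid U)=\epsilon m/\sqrt{vs}$ for $j\in S$, and zero otherwise, so (2.1) holds. For large $n$ the density lies in $[1/2,2]$, which gives (A5).

If $\mathcal H\supseteq\mathcal H_{\rm own}$, then $\mathbb E(m_k\mid U_k)=0$. Integrating out the other columns of $X$ then removes the perturbation from the $k$th column.

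**Step 2: expansion.** Let $G(U,Y,\xi)$ be the density of $P_S$ relative to $Q_0$. For small $\epsilon$, the functions $G$, $1/G$ and the first three $\epsilon$-derivatives of $G$ are bounded by a polynomial in $(|e|,|\xi|)$ times $\exp\{O(\epsilon)(1+|e|^2+|\xi|^2)\}$. Hence $G=1+\epsilon G_1+\epsilon^2G_2+O(\epsilon^3)$ in $L^k(Q_0)$ for every fixed $k$. With $\tilde e=\Sigma^{-1}e$,

$$
G_1=v^{-1/2}m^\top\varphi(\xi)+\sqrt v\,\tilde e^\top D\xi,
$$

$$
\begin{aligned}
G_2={}&m^\top\varphi(\xi)\,\tilde e^\top D\xi+\tilde e^\top\big(DU^\top u+\tfrac v2\,\ddot g_0\circ\xi\circ\xi\big)\\
&+\tfrac v2\{(\tilde e^\top D\xi)^2-\xi^\top D\Sigma^{-1}D\xi\}-\tfrac v2\{\tilde e^\top D^2\tilde e-\operatorname{tr}(\Sigma^{-1}D^2)\}.
\end{aligned}
$$

Let $\bar G(U,Y)$ be the average of $G$ over a standard normal $\xi$. The average of $G_1$ vanishes, and the last two terms of $G_2$ cancel. Thus

$$
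\bar G=1+n^{-1/2}\tilde e^\top\zeta+O(n^{-3/4})\quad\text{in }L^2(Q_0).
$$

The density of $Q_n[\zeta]$ has the same expansion. For either density, $\sqrt n$ times the difference between its square root and one converges in $L^2$ to $\tilde e^\top\zeta/2$. So $\bar Q=\bar G\,Q_0$ is within Hellinger distance $o(n^{-1/2})$ of $Q_n[\zeta]$. It remains to compare the mixture with $\bar Q^n$.

Under $\bar Q$, the block $Z$ is standard normal and independent of $(U,Y)$. The density of $P_S$ relative to $\bar Q$ is $L=G/\bar G$, and $\mathbb E(L\mid U,Y)=1$. By Jensen's inequality, every fixed negative moment of $\bar G$ is bounded for small $\epsilon$. Since $\mathbb E_{Q_0}G_1^2=I_0$, we obtain, under $\bar Q$,

$$
\|L-1\|_2^2=n^{-1/2}\{I_0+o(1)\},\qquad \|L-1\|_4=O(n^{-1/4}). \tag{C.1}
$$

**Step 3: the support is undetectable.** Expectations in this step are under $\bar Q^n$. Let $L_S=\prod_iL(U_i,Y_i,\xi_{i,S})$, and let $\bar L$ be its average over $S$. We bound a fractional moment, in the manner of Gallager (1965).

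Fix $q\in(1,2]$ and a set $S$. For $J\subseteq S$, let $\bar L_J$ be the average of $L_{S'}$ over the sets with $S'\cap S=J$. These sets make up a fraction at most $(s/p)^{|J|}$ of all sets. Symmetry and subadditivity of $x^{q-1}$ give

$$
\mathbb E\bar L^q=\mathbb E[L_S\bar L^{q-1}]\le\sum_{J\subseteq S}(s/p)^{(q-1)|J|}\,\mathbb E[L_S\bar L_J^{q-1}].
$$

Given $(U_i,Y_i,Z_{i,S})_{i\le n}$, the mean of $\bar L_J$ is $\prod_iL_i^J$, where $L^J=\mathbb E\{L(U,Y,\xi_S)\mid U,Y,Z_J\}$. By Jensen's inequality,

$$
\mathbb E[L_S\bar L_J^{q-1}]\le\mathbb E\Big[L_S\prod_i(L_i^J)^{q-1}\Big]=\{\mathbb E(L^J)^q\}^n. \tag{C.2}
$$

The variable $L^J-1$ has the law of $T_\rho(L-1)$, where $\rho^2=|J|/s$ and $T_\rho$ acts on $\xi$. For $x\ge-1$,

$$
(1+x)^q\le1+qx+\tfrac12q(q-1)x^2+O(|x|^3).
$$

Applying (F3) conditionally on $(U,Y)$ and using (C.1) gives

$$
\mathbb E(L^J)^q\le1+\frac{|J|}{s\sqrt n}\Big\{\frac{q(q-1)}2I_0+o(1)\Big\},
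$$

uniformly in $J$. Since $I_0<2\tau$, (2.2) shows that (C.2) is at most $n^{|J|q(q-1)\nu_1/2}$ for some $\nu_1<\nu$. Consequently,

$$
\mathbb E\bar L^q\le\big\{1+(s/p)^{q-1}n^{q(q-1)\nu_1/2}\big\}^s .
$$

As $s=n^{1/2+o(1)}$, the right side tends to one provided that

$$
\tfrac12-(q-1)(\kappa-\tfrac12)+\tfrac12q(q-1)\nu_1<0. \tag{C.3}
$$

Take $q=2$ if $\kappa\le2$, and $q=1+\nu^{-1/2}$ otherwise. In both cases the left side of (C.3) vanishes at $\nu_1=\nu$, so (C.3) holds. Since $\mathbb E\bar L=1$, strict convexity of $x^q$ gives $\mathbb E|\bar L-1|\to0$. ∎

### C.2 Proof of Lemma 1

**Case $\kappa\ge2$.** Put $\epsilon=(\sqrt{\nu'}-\sqrt\nu)/2$ and

$$
\mathcal A=\{|\bar W|_\infty\le(\sqrt{2\kappa}+\epsilon)\sqrt{\log n}\}. \tag{C.4}
$$

Part (i) follows from (B.1). For (ii), apply (B.1) to $n^{1/2+o(1)}$ of the large coordinates, with $\varsigma_j=\operatorname{sign}\mu_j$. This gives

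$$
|\bar W|_\infty/\sqrt{\log n}\ge\sqrt{\nu'}+1-o_P(1)=\sqrt{2\kappa}+2\epsilon-o_P(1).
$$

**Case $\kappa<2$.** Now $\nu=\kappa-1<1$. Put $\omega=\sqrt{\nu\log n}$ and $\epsilon=(\sqrt{\nu\nu'}-\nu)/2$. Define

$$
\Lambda_j^\pm=\prod_i(1\pm\omega W_{ij}/\sqrt n),\qquad \Lambda_j=\tfrac12(\Lambda_j^++\Lambda_j^-),\qquad
\mathcal A=\Big\{\sum_j(\Lambda_j-1)\le n^{\kappa-1/2+\epsilon}\Big\}. \tag{C.5}
$$

Products are used because their means are exactly $(1\pm\omega\mu_j/n)^n$, whatever the law of $W$. In particular $\mathbb E\Lambda_j\ge1$, with equality if $\mu_j=0$.

Fix a sign. Put $c_j=1\pm\omega\mu_j/n$ and $\Gamma_{jj'}=\operatorname{Cov}(W_j,W_{j'})/(c_jc_{j'})$. The vector $(\Lambda_j^\pm/c_j^n)_j$ has covariance matrix

$$
\sum_{k\ge1}\binom nk(\omega^2/n)^k\,\Gamma^{\circ k}.
$$

We have $\|\Gamma\|_{\rm op}=O(1)$ and $\max_j\Gamma_{jj}=1+o(1)$. By (F4), the operator norm of this covariance matrix is at most $n^{\nu+o(1)}$.

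If $\mu=0$, the sum in (C.5) thus has mean zero and standard deviation at most $n^{(\nu+\kappa)/2+o(1)}=n^{\kappa-1/2+o(1)}$. This proves (i).

For (ii), let $J_0=\{j:|\mu_j|\le\frac\epsilon2\sqrt{\log n}\}$. On $J_0$ we have $c_j^n\le n^{\epsilon/2}$. Chebyshev's inequality gives

$$
\sum_{j\in J_0}(\Lambda_j-1)\ge-O_P(n^{\kappa-1/2+\epsilon/2+o(1)}). \tag{C.6}
$$

With probability tending to one, $\max_{i,j}|W_{ij}|\le\log^2n$. Expanding the logarithm and using (F1) for $\mathbb P_nW_j^2$ gives, uniformly in $j$,

$$
\Lambda_j=\{1+o_P(1)\}\,n^{-\nu/2}\cosh(\omega\bar W_j).
$$

In particular, all the $\Lambda_j$ are positive with probability tending to one.

Suppose that $|\mu_j|\ge x\sqrt{\log n}$ on a set $J$ with $|J|\ge\lceil n^{\nu/2}\rceil$. Divide $J$ into groups of size $\lceil n^{\nu/2}\rceil$, discarding any remainder. By (B.1), the largest $\Lambda_j$ in any one group is at least $n^{\nu/2+x\sqrt\nu-o_P(1)}$. By Markov's inequality, this holds for at least half of the groups with probability tending to one. Hence

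$$
\sum_{j\in J}\Lambda_j\ge|J|\,n^{x\sqrt\nu-o_P(1)}. \tag{C.7}
$$

The set $J_0^c$ contains the $n^{1/2-o(1)}$ or more large coordinates, and $\nu/2<1/2$. Applying (C.7) to $J_0^c$ with $x=\epsilon/2$ gives $\sum_{J_0^c}\Lambda_j\ge2|J_0^c|$ with probability tending to one. Applying it to the large coordinates with $x=\sqrt{\nu'}$ then yields

$$
\sum_{j\in J_0^c}(\Lambda_j-1)\ge\tfrac12\sum_{j\in J_0^c}\Lambda_j\ge n^{1/2+\sqrt{\nu\nu'}-o_P(1)}=n^{\kappa-1/2+2\epsilon-o_P(1)}.
$$

Together with (C.6), this proves (ii). ∎

### C.3 Proof of Proposition 2

**Step 1: power.** Under $Q_0$, each $W^\vartheta$ has mean zero and identity covariance. By (F1) and Lemma 1(i), all checks pass with probability tending to one. The same holds under the contiguous laws $Q_{n,h}^n$. Under these laws, $\sqrt n\,\mathbb P_n[a^\top e]$ converges to $N(\langle a,DU^\top h\rangle,1)$, which gives the stated power.

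**Step 2: localization.** Take any sequence $P_n\in\mathcal P_n(s)$. It suffices to treat subsequences along which the probability that all checks pass is bounded away from zero. Expectations are now under $P_n$.

By (F1), the population version of each moment check holds with tolerance $2\ell_n/\sqrt n$. By (A5), each $W^\vartheta$ is uniformly sub-exponential in all directions. Lemma 1(ii) therefore applies. For large $n$, fewer than $\sqrt n/\log^2n$ entries of $\mu^\vartheta=\sqrt n\,\mathbb EW^\vartheta$ exceed $\sqrt{\nu'\log n}$ in absolute value. Every entry is at most $2\ell_n$ in absolute value, so

$$
\sum_{j:\gamma_j\ne0}(\mu_j^\vartheta)^2\le s\nu'\log n+o(\sqrt n)=\{2\tau\nu'/\nu+o(1)\}\sqrt n. \tag{C.8}
$$

Put $\beta_0=(\theta_0,0)$ and $\Delta=\beta-\beta_0$. Then

$$
\Delta^\top\mathbb E[Xe]=\sum_k\mathbb E\big[X_k^\top\Delta\,\{g(X_k^\top\beta)-g(X_k^\top\beta_0)\}\big].
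$$

Every integrand is nonnegative. Restrict to the event that all linear predictors are bounded by a large constant, on which $\dot g$ is bounded below. By (A5) and Cauchy–Schwarz, the complement contributes at most half of $\mathbb E|X^\top\Delta|^2\ge\|\Delta\|_2^2/K$. The display is thus at least a constant multiple of $\|\Delta\|_2^2$.

The check on $Xe$ bounds the display above by $2\sqrt{s+b}\,\|\Delta\|_2\ell_n/\sqrt n$. Writing $\tilde O$ for orders up to powers of $\log n$, we obtain $\|\Delta\|_2=\tilde O(n^{-1/4})$.

Next,

$$
\mathbb E[Ue]=\mathbb E[UDU^\top](\theta-\theta_0)+\mathbb E[UDZ^\top]\gamma+O(\|\Delta\|_2^2).
$$

The left side is $\tilde O(n^{-1/2})$ by the checks. The middle term on the right is $O(\|\gamma\|_1\ell_n/\sqrt n)=\tilde O(n^{-1/2})$. Since $\mathbb E[UDU^\top]\succ0$, it follows that $\theta-\theta_0=\tilde O(n^{-1/2})$.

Finally, $s\ell_n/\sqrt n\to0$. For each checked matrix $M$, we therefore have

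$$
\gamma^\top\mathbb E[ZMZ^\top]\gamma=\|\gamma\|_2^2\{\mathbb E\operatorname{tr}M+o(1)\}. \tag{C.9}
$$

**Step 3: the bias.** Put $v_n=\sqrt n\|\gamma\|_2^2$ and $y_n=\sqrt n\,\gamma^\top\mathbb E[Zw]/\|w\|$, with $y_n=0$ if $w=0$. Expand $g$ to first order and apply (C.9) with $M=D\Sigma^{-1}D$. The remainders in $\gamma^\top\mathbb EW^\vartheta$ are $\tilde O(n^{-3/4})$, so

$$
\gamma^\top\mu^\vartheta=y_n\cos\vartheta+\{1+o(1)\}\sqrt\iota\,v_n\sin\vartheta+o(1).
$$

By (C.8) and Cauchy–Schwarz, the left side is at most $[\{2\tau\nu'/\nu+o(1)\}v_n]^{1/2}$.

The angles $\pi/2$, $\pi$ and $2\pi$ show that $(y_n,v_n)$ is bounded. Pass to a subsequence with limit $(y,v)$. Some grid angle is within $\pi/(4k_0)$ of the direction of $(y,\sqrt\iota v)$. Hence

$$
y^2+\iota v^2\le2\tau'v .
$$

Thus $(m,v)\in\mathcal K_{\tau'}$ for $m=yw/\|w\|$. If $w=0$, the angle $\pi/2$ gives the same conclusion with $m=0$.

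Now expand $g$ to second order in $\mathbb E[a^\top e]$. The term linear in $\theta-\theta_0$ vanishes by (3.2). By (2.1), $\mathbb E[ZDa]=\mathbb E[Zw]$. Using (C.9) with $M=\operatorname{diag}(a\circ\ddot g_0)$, and again discarding remainders of order $\tilde O(n^{-3/4})$, we obtain

$$
\sqrt n\,\mathbb E[a^\top e]\to y\|w\|+\tfrac12v\langle a,\ddot g_0\rangle=\langle a,Dm+\tfrac12v\ddot g_0\rangle\le B_{\tau'}(a).
$$

The check on $(a^\top e)^2$ gives $\operatorname{Var}(a^\top e)\to1$. By Lyapunov's theorem, the limiting rejection probability is at most $\alpha$. ∎

### C.4 Proof of Theorem 1

The set $\mathcal Z_\tau$ is the sum of a finite-dimensional subspace and a weakly compact convex set. It is therefore closed and convex, and $\zeta_\tau$ exists and is unique.

Let $\zeta$ be as in Proposition 1. A valid test has asymptotic level $\alpha$ under $Q_n[\zeta]$. Given the $U_i$, the laws $Q_n[\zeta]^n$ and $Q_{n,h}^n$ are Gaussian shifts of each other, at a distance converging to $\|DU^\top h-\zeta\|_*$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\|DU^\top h-\zeta\|_*-z_\alpha)$. By (A3), such $\zeta$ are dense in $\mathcal Z_\tau$. This proves the bound.

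If $d_\tau=0$, the constant test $\phi_n=\alpha$ attains the bound. Otherwise, put $a=a_\tau/d_\tau$. The projection inequality is

$$
\langle a,\zeta-\zeta_\tau\rangle\le0\quad\text{for all }\zeta\in\mathcal Z_\tau .
$$

It implies (3.2) and $B_\tau(a)=\langle a,\zeta_\tau\rangle$. Hence $\langle a,DU^\top h\rangle-B_\tau(a)=d_\tau$.

Approximate $a$ in $L^2$ by bounded functions. Restore (3.2) by projecting out the bounded functions $DU^\top u$, $Cu=0$, and rescaling. Since (3.1) is continuous in $(a,\tau)$, Proposition 2 gives attainment as $\nu'\downarrow\nu$ and $k_0\to\infty$.

Finally, $\zeta_0$ remains the projection onto $\mathcal Z_\tau$ exactly when $B_\tau(a_0)\le0$. By (3.1), this means $\Pi(Da_0)=0$ and $\langle a_0,\ddot g_0\rangle\le0$. ∎

### C.5 Proof of Theorem 2

The set of $m$ that occur in $\mathcal K_\tau$ is the ball of radius $\tau/\sqrt\iota$ in $\mathcal H^\perp$, which gives (4.2). Since $\mathcal H_{\rm lin}\perp\mathcal H^\perp$, the squared objective is strongly convex in $(u,m)$. Its unconstrained minimizer is unique, and is feasible exactly when $\tau\ge\tau^*$. This proves (i).

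For $0<\tau<\tau^*$, the constraint is active with a positive Lagrange multiplier, which we write as $1/\lambda$. Stationarity in $m$ gives $m=\lambda\Pi a_\tau$. Therefore $\lambda\|\Pi a_\tau\|=\tau/\sqrt\iota$, and

$$
(\Sigma+\lambda I)a_\tau=U^\top(h-u)+\lambda(I-\Pi)a_\tau\in\mathcal H .
$$

As $\tau\uparrow\tau^*$, strong convexity gives $a_\tau\to a_\infty$, the instrument of the unconstrained problem. Stationarity in that problem gives $\Pi a_\infty=0$. Thus $\lambda\to\infty$, which proves (ii).

Let $\mathcal H=\mathcal H_{\rm lin}$, so that $a_\tau=(\Sigma+\lambda I)^{-1}U^\top x$ for some $x$. Stationarity in $u$ gives

$$
\mathbb E[U(\Sigma+\lambda I)^{-1}U^\top]x=C^\top c
$$

for some $c$. Hence $a_\tau^\top e$ is the stated influence function for the contrast $c^\top C\theta$.

In the unconstrained problem, $a_\infty=U^\top x$ with $\mathbf V_1x=C^\top c$, and

$$
\Sigma U^\top x=U^\top(h-u)-m_\infty. \tag{C.10}
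$$

Multiply (C.10) by $C\mathbf V_1^{-1}U$ and take expectations to get $C\Omega C^\top c=Ch$. Then $d_\infty^2=x^\top\mathbf V_2x$ has the stated value. Applying $\Pi$ to (C.10) gives $m_\infty=-\Pi(\Sigma U^\top x)$, which proves (iii). ∎

### C.6 Proof of Theorem 3

Condition on one half of the sample. By (2.1) and (A5), the sum $n^{-1/2}\sum_iA_iZ_i^\top(\gamma-\check\gamma_{-i})$ over the other half has mean zero. Its second moment is of the order of the squared $\ell_2$ error of the pilot, so the sum is $o_P(1)$. Similarly, $\mathbb P_n|\check R-R|^2=o_P(1)$.

Put $\mathbf J=\mathbb E[AU^\top]$ and $\mathbf V_A=\mathbb E[ARR^\top A^\top]$. The first matrix has full column rank, and the second is uniformly positive definite. They are consistently estimated by $\hat{\mathbf J}$ and $\hat{\mathbf V}$. Hence, uniformly over $\mathcal M_n(s)$,

$$
\sqrt n(\hat\theta-\theta)=(\mathbf J^\top\mathbf V_A^{-1}\mathbf J)^{-1}\mathbf J^\top\mathbf V_A^{-1}\sqrt n\,\mathbb P_n[AR]+o_P(1).
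$$

Lyapunov's theorem gives (i) and the validity of the one-sided test.

When $\operatorname{Cov}(Y\mid X)=\Sigma$, projection duality gives

$$
\min_{m\in\mathcal H^\perp}\|U^\top x-m\|_*^2=\max_{a\in\mathcal H}\{2\langle a,U^\top x\rangle-\mathbb E[a^\top\Sigma a]\}=x^\top\mathbf J^\top\mathbf V_A^{-1}\mathbf Jx .
$$

Minimizing over $x=h-u$ with $Cu=0$ identifies the noncentrality as $d_\infty^2(h)$. This proves (ii).

For (iii), note that $\mathcal P_n(s)$ increases with $s$. If $\tau^*>0$, apply Theorem 1 at smaller sparsities with limits $\tau\uparrow\tau^*$, along which $d_\tau\to d_\infty$. If $\tau^*=0$, apply the Neyman–Pearson lemma to the null law $Q_{n,u}$, where $u$ is the minimizer in (4.2). ∎

## References

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics*, 12:77–108.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37:1705–1732.

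Bradic, J., Fan, J., and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics*, 50:615–639.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 45:615–646.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45:2309–2352.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32:962–994.

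Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 11:3–18.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6:47–69.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4:1476–1526.

Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Annals of Statistics*, 46:2336–2359.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: Optimal sample size for Gaussian designs. *Annals of Statistics*, 46:2593–2622.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory*, 21:21–59.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika*, 73:13–22.

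Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12:211–227.

Qu, A., Lindsay, B. G., and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika*, 87:823–836.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 59:3434–3447.

Shi, C., Song, R., Chen, Z., and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. *Annals of Statistics*, 47:2671–2703.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.

Young, E. H. and Shah, R. D. (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.

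Zhou, J. and Zhang, Z. (2026). Hypothesis testing for penalized estimating equations with cross-fitted covariance calibration. arXiv preprint, April 2026.
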